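# A Hop-by-Hop Proof of the Logarithmic Competitive Ratio for Online Service Chain Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao and Rouskas proposed an online algorithm that routes service chains along shortest path tours, with a surcharge for each hop. Their main theorem states that it is $O(\log m)$-competitive for congestion on networks with $m$ edges, provided that no single request can load an edge beyond the optimal congestion, and that this order is optimal. We give a short, self-contained proof under the same assumption and for the same range of parameters. The upper bound follows from one identity, applied to one hop at a time. The lower bound is an averaging argument on an undirected graph. The algorithm estimates the optimum by the doubling technique of Aspnes *et al.*, which resets the load counters at each doubling. The published pseudocode does not show this reset. We prove that the reset may be dropped if the doubling threshold is made twice as large, and that the bound fails if neither measure is taken.**

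***Index Terms*—Service chain routing, online algorithm, congestion minimization, competitive analysis.**

## I. Introduction

In a network with virtualized functions, traffic must often visit a prescribed sequence of functions, each available at several nodes. The online service chain routing problem asks for a route for every such request at the moment it arrives, so that the most heavily utilized edge carries little load. Gao and Rouskas [1] address this problem with shortest path tours under exponential edge lengths. Assuming that single requests are small relative to the optimum, their Theorem 4 gives an asymptotically optimal competitive ratio of $O(\log m)$.

The main difficulty in the analysis is that a route may cross an edge several times. Its length then differs from the increase it causes in the potential function. In [1], the two quantities are compared through series expansions (Lemma 5). The comparison is turned into two approximation guarantees (Lemmas 1 and 2), and a linearization then bounds the potential (Lemma 3). The doubling step and the lower bound are cited from [2].

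In this work, we remove the difficulty by placing routes on the network one hop at a time. The length of a single hop is *exactly* the increase it causes in the potential. Using this fact once for the online routes and once for the optimal routes gives the potential bound of [1], with the same constant. No series, linearization, or comparison with a potential-minimizing route is needed. We also prove the doubling step and the lower bound, so the proof relies on no outside result.

Section II reviews earlier work, and Section III states the model. Section IV presents the algorithm and the entire proof of the theorem. Section V concludes. The Appendix, which the theorem does not use, shows why the doubling step must be stated with care.

## II. Related Work

Aspnes *et al.* [2] obtained a logarithmic ratio for virtual circuit routing using exponential lengths and doubling, together with a lower bound for directed networks. Buchbinder and Naor [3] gave a primal-dual treatment of online routing. For service chains, the works in [4], [5] study admission control, where requests may be rejected.

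Logarithmic lower bounds are known for restricted machine assignment [6] and for routing on undirected meshes [7]. We borrow their adversary, which repeatedly moves into the most loaded part of the instance. We run it on the diamond graphs used by Imase and Waxman [8] for online Steiner trees. Series-parallel graphs also appear in the routing lower bounds of [9]. We claim no novelty for the lower bound itself.

Apart from [1] and [2], the closest studies are the analyses of greedy load balancing in [10]–[12]. From them we take the idea of adding the optimal solution on top of the final online load. Very short versions appear in [13, Theorem 1.2] and [14, Lemma 2.6]. Both concern algorithms that exactly minimize the increase in the potential. A shortest path tour need not do so, and applying those proofs request by request would still require the approximation lemmas of [1]. Our contribution is to run the argument over hops, where those lemmas become unnecessary.

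## III. Network Model and Problem Formulation

### A. Network Model

The network is a connected undirected graph with $m\ge 2$ edges and capacities $c(e)>0$. Each network function is hosted at a given set of nodes. As in [1], a node capacity is represented by an artificial pendant edge. We count these edges in $m$, which changes $\log m$ by at most an additive constant.

### B. Service Chain Requests

Request $i$ specifies a source, a destination, a sequence of $k_i\ge0$ functions, and demands $d_i(0),\dots,d_i(k_i)$. A *valid walk* consists of $k_i+1$ consecutive paths, called *segments*, that lead from the source through hosts of the functions, in order, to the destination.

A *hop* is one traversal of an edge. A hop of segment $k$ on edge $e$ has *size* $d_i(k)/c(e)$. On an artificial edge, $d_i(k)$ stands for the processing demand; nothing below requires demands to be equal on different edges.

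### C. Problem Formulation

Each request must be assigned a valid walk, permanently, before the next one is revealed. The *utilization* of an edge is the total size of the hops on it, and the *congestion* is the largest utilization. Let $L^*$ be the least congestion achievable offline. We make the same assumption as [1]:

$$\sum_k d_i(k)/c(e)\le L^*\qquad\text{for all } i \text{ and } e. \tag{1}$$

Thus a single valid walk adds at most $L^*$ to the utilization of any edge.

## IV. Online Routing Algorithm

### A. Definitions

*Parameters:* As in [1], fix constants $\gamma>1$ and $\alpha\ge0$ such that $\theta=(1+\alpha)\gamma(\gamma-1)<1$. Set

$$\sigma=\frac1{1-\theta},\qquad B=\log_\gamma(\sigma m).$$

*Potential Function:* The algorithm keeps an estimate $\lambda$ of $L^*$ and a counter $x(e)$ for each edge. To *place* a hop is to add its size to the counter of its edge. The potential is

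$$\phi=\sum_e\gamma^{x(e)/\lambda}.$$

*Length Function:* A hop of size $a$ on edge $e$ has length

$$\gamma^{x(e)/\lambda}\bigl(\gamma^{a/\lambda}-1\bigr)=\gamma^{(x(e)+a)/\lambda}-\gamma^{x(e)/\lambda}. \tag{2}$$

The left side is the length function of [1]. The right side shows that **placing a hop raises the potential by exactly its current length.** The length $len(w)$ of a walk is the sum of the lengths of its hops, all evaluated at the same counters.

### B. Online Algorithm

The counters start at zero. The initial estimate is the least congestion with which the first request can be routed, skipping any initial requests that need no load. We use only that it satisfies $0<\lambda\le L^*$. A *phase* is a maximal period in which $\lambda$ is constant.

> **Algorithm 1** (OL-CompCL [1], with the doubling technique of [2]). For each request:
>
> 1. Find a shortest valid walk $w'$. Let $\omega$ be its length and $h$ its number of hops.
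> 2. Add a surcharge $\alpha\omega/h$ to the length of every hop, and *propose* a valid walk $w$ that is shortest under these lengths. If $h=0$, propose $w'$.
> 3. If placing $w$ would bring some counter to $\lambda B$ or more, double $\lambda$, reset all counters to zero, and return to Step 1.
> 4. Otherwise, route the request along $w$ and place its hops.

A reset affects only the counters, and earlier requests keep their routes.

With the surcharge, $w'$ has length $(1+\alpha)\omega$, and $w$ is no longer. Hence, as also observed in [1], every valid walk $w^*$ for the same request satisfies

$$len(w)\le(1+\alpha)\omega\le(1+\alpha)\,len(w^*). \tag{3}$$

*The Doubling Step:* The text of [1] adopts the doubling technique of [2] and refers there for its correctness. That technique ignores the load of earlier phases, which is the reset in Step 3. The pseudocode in [1] does not show the reset. It also omits the division by $c(e)$ in the test and writes $L^*$ once for $\lambda$; we treat these last two points as misprints.

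To cover implementations that keep their counters, we also analyze the *cumulative variant*, which never resets and uses the threshold $2\lambda B$ in Step 3. Proposition 3 shows that keeping the counters with the threshold $\lambda B$ does not give a logarithmic ratio.

### C. Performance Analysis

We first bound the growth of the potential within a phase.

**Lemma 1:** *Assume (1), and consider a phase with $\lambda\ge L^*$ and initial potential $\phi_0$. Let $w_1,\dots,w_r$ be the first $r$ walks proposed in the phase, and let $\phi$ be the potential that results from placing all of them. Then $\phi\le\sigma\phi_0$.*

*Proof:* Let $len_j$ be the length function at the time $w_j$ is proposed. Let $w_j^*$ be the walk for the same request in a fixed optimal solution. Imagine placing

$$w_1,\dots,w_r,\quad\text{and then}\quad w_1^*,\dots,w_r^*,$$

one hop at a time. By (2), each hop raises the potential by its length at that moment.

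While $w_j$ is placed, no counter grows by more than $L^*\le\lambda$, so no length grows by more than a factor $\gamma$. Therefore

$$\phi-\phi_0\le\gamma\sum_j len_j(w_j).$$

Lengths never decrease, so placing $w_j^*$ raises the potential by at least $len_j(w_j^*)$. The optimal walks together add at most $L^*\le\lambda$ to each counter, so they take the potential from $\phi$ to at most $\gamma\phi$. Therefore

$$\sum_j len_j(w_j^*)\le(\gamma-1)\phi.$$

Joining the two inequalities by (3) gives $\phi-\phi_0\le\theta\phi$, that is, $\phi\le\sigma\phi_0$. □

**Theorem 2:** *Under assumption (1), Algorithm 1 and its cumulative variant have congestion at most $4\log_\gamma(\sigma m)\,L^*$, and so are $O(\log m)$-competitive. This order is optimal. For every $m\ge4$, there is an undirected network with $m$ edges on which every online algorithm, even a randomized one, has competitive ratio at least $\frac12\lfloor\log_4m\rfloor$ on inputs satisfying (1).*

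*Proof:*

*1) Lower Bound:* All capacities and demands are $1$, and no functions are requested. Let $D_0$ be a single edge, whose ends are its *terminals*. Form $D_j$ from a cycle $s,u,t,v$ by replacing each of its four edges with a copy of $D_{j-1}$, attached at its terminals. The terminals of $D_j$ are $s,t$, and its *middle nodes* are $u,v$. By induction, $D_j$ has $4^j$ edges, and its terminals are at distance $2^j$ and are joined by $2^j$ edge-disjoint paths.

The network is $H_q=D_q$, where $q=\lfloor\log_4m\rfloor$, with pendant edges added at a terminal to reach $m$ edges. In round $j=q,\dots,1$, we have a copy $H_j$ of $D_j$ and issue $2^{j-1}$ requests between its middle nodes $u,v$. We then let $H_{j-1}$ be the one of its four copies of $D_{j-1}$ with the largest average utilization.

Any path from $u$ to $v$ in the network must cross one copy at $u$ and one copy at $v$ from terminal to terminal. It thus uses at least $2^j$ edges of $H_j$. Round $j$ therefore raises the average utilization of $H_j$ by at least $2^{j-1}2^j/4^j=1/2$. Passing to $H_{j-1}$ does not lower the average, so the single edge $H_0$ ends with utilization at least $q/2$. For a randomized algorithm, use expected utilizations throughout; the requests then do not depend on its random choices.

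Offline, route round $j$ on edge-disjoint paths through whichever of the two sides, $u$–$s$–$v$ or $u$–$t$–$v$, does not contain $H_{j-1}$. Different rounds use different edges. Hence $L^*=1$, and (1) holds.

*2) Upper Bound:* Each phase of Algorithm 1 starts with $\phi_0=m$. If $\lambda\ge L^*$, Lemma 1 shows that placing a proposed walk leaves $\gamma^{x(e)/\lambda}<\phi\le\sigma m$ on every edge. This means $x(e)<\lambda B$, so Step 3 does not double $\lambda$. Consequently $\lambda<2L^*$ at all times. A phase adds less than $\lambda B$ to the utilization of any edge, and the estimates of all phases sum to less than $4L^*$. The congestion is thus at most $4BL^*$.

In the cumulative variant, a phase starts with counters below $2(\lambda/2)B=\lambda B$, so $\phi_0\le\sigma m^2$. If $\lambda\ge L^*$, Lemma 1 gives $\gamma^{x(e)/\lambda}<(\sigma m)^2$. This means $x(e)<2\lambda B$, so again $\lambda$ is not doubled. The counters are now the true utilizations, and they stay below $2\lambda B<4BL^*$. □

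This completes the proof of the main theorem. The next statement only explains the form of Step 3.

**Proposition 3:** *Fix $\gamma$ and $\alpha$ as in Section IV-A. If the reset is deleted from Algorithm 1 and the threshold remains $\lambda B$, then the competitive ratio is $\Omega(\log^2m/\log\log m)$ on an infinite family of trees, with inputs satisfying (1).*

*Proof:* See the Appendix. □

## V. Concluding Remarks

We have reproved the optimal logarithmic ratio for online service chain routing under the small-request assumption of [1]. When the potential is updated after each hop, repeated edges need no separate treatment. The routing rule enters the proof only through (3). The same guarantee therefore holds for any rule that selects a valid walk within a factor $1+\alpha$ of the shortest, whether it uses that freedom to reduce hop count, delay, or another cost.

## Appendix

### A. Proof of Proposition 3

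We first load a long path while $\lambda$ is small. That load then drives the algorithm onto a thin edge through many doublings. Implied constants depend only on $\gamma$ and $\alpha$.

*Network:* Let $T$ be a large integer and $\ell=\lceil\gamma^{T+3}\rceil$. The tree consists of paths, called *legs*, joined at a center $o$. For $0\le t\le T$, leg $t$ has $n_t=\ell$ edges of capacity $c_t=\gamma^{-t}$. One further leg $f$ has $n_f=1$ edge, of capacity $c_f=c_T/T^2$. Nodes are uncapacitated. Then $m=(T+1)\ell+1$, so $\log m=\Theta(T)$ and $B>T+3$.

*Requests:* The first request sends demand $c_f$ across $f$. It sets $\lambda=1$ and ensures $L^*\ge1$. Every later request goes from $o$ back to $o$ through one function, hosted at the tips of one or two legs, with the same demand $d$ on both segments. All edges of a leg $g$ thus have the same counter $x_g$.

A *batch for $g$* consists of $N=\lceil1/c_f\rceil$ such requests with $d=c_g/(2N)$. If routed on leg $g'$, it adds $c_g/c_{g'}$ to the utilization of that leg. Since $2d\le c_f$, a single request adds at most $1$ to any edge, and (1) holds.

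Define $S_g=n_g\gamma^{x_g/\lambda}/c_g$. For $0<z\le1$ we have $z\ln\gamma\le\gamma^z-1<\gamma z\ln\gamma$. The walk on leg $g$ therefore has length in $[\kappa S_g,\gamma\kappa S_g)$, where $\kappa=2d\ln\gamma/\lambda$. The surcharge never favors a walk with more hops. So, for a request hosted on $g$ and $g'$,

$$n_g\le n_{g'}\ \text{ and }\ \gamma S_g\le S_{g'}\quad\Longrightarrow\quad\text{Step 2 proposes } g. \tag{4}$$

*Stage 1:* We run rounds $s=0,\dots,T-1$. At the start of round $s$, we maintain that $\lambda=1$ and $x_t=\max(0,2s-t)$ for $s\le t\le T$.

First issue three batches for $s$, hosted only on $s$. Now $x_s=s+3$ and $S_s=\ell\gamma^{2s+3}$. Then, for each $t=s+1,\dots,T$, issue batches for $t$, hosted on $s$ and $t$, until $x_t=\max(0,2s+2-t)$. During these batches $S_t\le\ell\gamma^{2s+2}$, so (4) sends them to $t$, and at most two are needed. No counter exceeds $T+2<B$, so $\lambda$ remains $1$ and the invariant is preserved. The stage ends with $x_T=T$.

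*Stage 2:* Issue $T^2$ batches for $f$, hosted on $f$ and $T$.

*Offline Congestion:* Route all of round $s$ on leg $s$. Its utilization is at most

$$3+2\sum_{t>s}c_t/c_s\le3+\frac{2}{\gamma-1}.$$

Route Stage 2 on leg $T$. Legs $T$ and $f$ then have utilization $1$, so $L^*=O(1)$.

*Online Congestion:* If leg $T$ is never proposed in Stage 2, then $x_f$ ends above $T^2$. Otherwise, consider the first time it is proposed. By (4), $S_T<\gamma S_f$. At that time $x_T=T$ and $x_f<\lambda B$, so

$$\gamma^{T/\lambda}<\gamma\sigma T^2m/\ell=O(T^3).$$

Hence $\lambda=\Omega(T/\log T)$. For large $T$, the estimate has therefore been doubled, and the latest doubling was caused by a proposal on $f$. It follows that $x_f+1\ge\lambda B/2$. In both cases the congestion is $\Omega(T^2/\log T)=\Omega(\log^2m/\log\log m)$. □
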